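# Distributed Resale in Social Networks: A Short Incentive Proof for Tree-Like Networks and a Counterexample in General

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sequential Resale Auction of Liu, Zhang and Zhao sells one item in a social network through a chain of local second-price auctions. Their main theorem states that it is ex-post incentive compatible on every network. This is false, so no proof at full strength exists: in a network with five buyers, one buyer gains by shading her bid and sending it to two inviters. We give a short proof of a corrected theorem, which shows that a buyer in effect faces a posted price. We assume breadth-first invitations and a stated tie rule, two details that the original leaves open. The proof covers all joint deviations on *tree-like* networks, which are rooted trees with optional edges between siblings. If the seller has at least two neighbors, the theorem fails on every other network. On arbitrary networks, the same proof covers a restricted class of deviations that includes every false valuation.

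## 1 Introduction

A seller in a social network reaches distant buyers only if nearer buyers invite them. Diffusion auctions reward such invitations, but they usually need a center that sees the whole network [4]. Liu, Zhang and Zhao [5] proposed the Sequential Resale Auction (SRA) to remove the center. Buyers pass bids towards the seller, and the item is resold from neighbor to neighbor. Their main result [5, Theorem 5.3] says that no buyer gains by deviating while the others follow the protocol.

Their proof has ten cases. It sorts buyers into the winner, the resellers and the rest, and varies one kind of action at a time. In this paper we compare every deviation with a single number instead. A buyer can obtain the item only along one route and at one price, and the intended strategy accepts that offer whenever it is profitable.

This argument needs the buyer to have no control over the bids that compete with hers. In general she does have such control, and the theorem fails. **We therefore do not prove the theorem as stated. We refute it and prove a corrected version.** With the conventions of Section 4.1, our contributions are as follows.

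- We give a short proof that the SRA is ex-post incentive compatible on tree-like networks, against all joint deviations. On arbitrary networks, the proof covers *confined* deviations, which alter bids but do not reroute them (Theorem 3 and Definition 4).
- We give a five-buyer counterexample that does not depend on our conventions (Proposition 4). If the seller has at least two neighbors, the SRA is ex-post incentive compatible exactly on the tree-like networks (Theorem 5).
- We show that no protocol without verified identities can agree with the SRA on trees and have the incentive, participation and revenue guarantees of [5] on all networks. Here a deviating buyer may run any program (Proposition 6).

## 2 Related Work

**Auctions in social networks.** The closest earlier result is the incentive compatibility of the Information Diffusion Mechanism (IDM) of Li, Hao, Zhao and Zhou [4], also proved by cases on a buyer's status. On a tree the SRA is essentially the IDM, so the tree case of Theorem 3 is essentially their result with a shorter proof. Buyers whose route is not open, in our terms, correspond to their "unlucky" buyers. Li, Hao and Zhao [3] characterize incentive compatible centralized diffusion auctions by critical bids. The use of a price that a bidder cannot influence goes back to Vickrey [8].

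**Manipulation in networks.** Guo et al. [2] show that withholding invitations is profitable in some published multi-unit network auctions. False-name bids were studied by Yokoo, Sakurai and Matsubara [9], and Chen et al. [1] show that they break the IDM. Proposition 6 combines a false-name bid with the familiar deficit argument for efficient bilateral trade [6, 8].

**Distributed mechanism design.** The division of a strategy into revelation, message passing and computation is due to Shneidman and Parkes [7]. We know of no other proof of [5, Theorem 5.3], and of no earlier report that it fails. The proofs below use none of the results just cited.

## 3 The Model

A seller $S$ and finitely many buyers form a connected undirected graph $G$. Buyer $j$ has valuation $v_j\ge 0$. Her utility is her net income, plus $v_j$ if she ends up with the item.

As in [5, Definitions 4.1–4.3], a buyer's strategy has three parts:

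- She chooses a declared valuation and the neighbors to invite.
- She chooses one or more of her inviters to report to.
- She chooses a function that computes her reported *bid* from her declared valuation and the bids she receives.

She may change all three parts together, and she may randomize.

**Definition 1.** The SRA is **ex-post incentive compatible** (ex-post IC) **on $G$** if, for all valuations, no buyer can increase her expected utility by any strategy while all others follow the intended one.

The claim of [5, Definition 3.6 and Theorem 5.3] is that this holds on every $G$.

In a tree rooted at $S$, we speak of a vertex's *predecessor* and *successors*. Vertices with the same predecessor are *siblings*.

**Definition 2.** $G$ is **tree-like** if it has a spanning tree $U$, rooted at $S$, such that every edge outside $U$ joins two siblings.

Examples are trees, complete graphs, and all graphs whose blocks are cliques.

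## 4 The Mechanism

### 4.1 Sequential Resale Auction

We recall the intended play.

**Stage 1 (Diffusion).** Starting with $S$, each informed agent takes one turn, in which she invites every neighbor who has not yet had a turn.

**Stage 2 (Aggregation).** Each buyer draws one of her inviters uniformly at random as her *parent*. She reports to her parent the maximum of her valuation and the bids she receives.

**Stage 3 (Allocation).** The current *holder* $h$ bought the item at some price $p$. Initially $h=S$, with $p=0$ and $v_S=0$.

1. The holder *calls* everyone she invited. Each of these *participants* makes $h$ her only parent, and buyers whose received bids change recompute their own bids.
2. The *asking price* is the maximum of $p$ and the second-highest participant's bid. Missing bids count as $0$.
3. If the asking price exceeds $v_h$ and some bid reaches it, a highest bidder *wins*: she pays the asking price and becomes the holder. Otherwise $h$ keeps the item.

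As in [5], calls and prices are rules of the mechanism and not strategic choices. We do let a deviating holder choose freely between keeping the item and selling at the asking price. If $S$ should also sell at price $0$, take $v_S=-1$; nothing below changes.

The **branch** of $j$ consists of $j$ and all buyers whose reports currently lead to $j$. We say that a branch bids or wins when $j$ does.

The description in [5] leaves timing and ties open. We use two conventions.

- *Timing.* Turns are taken in the order of first invitation, with a fixed order among buyers invited together. Thus invitations are breadth-first, and they are acyclic, as Stage 2 requires.
- *Ties.* Among highest bidders, those who were in the holder's branch when she bought the item have priority. Remaining ties are broken arbitrarily.

Three facts follow directly from the rules. Nobody holds the item twice. The branch of a buyer who has not held the item can only shrink. A branch whose members all follow the intended strategy bids the highest valuation it contains.

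### 4.2 The Posted Price

Fix a buyer $i$. Let everyone play Stages 1 and 2 as intended, and fix the parents drawn.

**Definition 3.** Imagine that each holder makes her call and then, whatever the bids, passes the item to the participant whose branch contains $i$. The resulting sequence $S=h_0,h_1,\dots,h_m=i$ is the **route** to $i$. The branches of the other participants are **rivals**.

Let $P_k$ be the highest rival bid in the auctions of $h_0,\dots,h_{k-1}$, or $0$ if there is none, and put $P=P_m$. The route is **open** if $v_{h_k}<P_{k+1}$ for all $k<m$.

Let $\sigma$ be the second-highest bid in $i$'s own auction at the end of the route. Define

$$
u^*=\begin{cases}\max\{v_i-P,\ \sigma-P,\ 0\}&\text{if the route is open,}\\ 0&\text{otherwise.}\end{cases}
$$

Thus $u^*$ is the value of an offer to buy at $P$ and then either keep the item or resell it for $\max\{P,\sigma\}$.

**Definition 4.** A strategy of $i$ is **confined** if she

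1. withholds invitations only across bridges of $G$;
2. reports only to the parent drawn by the intended rule; and
3. does not raise her bid after a branch containing her has lost an auction.

Declaring a false valuation and otherwise playing as intended is confined, because branches only shrink. So is replacing the aggregated bid by any fixed number.

## 5 Evaluations

### 5.1 Theoretical Analysis

Throughout this part, everyone except $i$ follows the intended strategy. We show that the intended strategy earns $i$ at least $u^*$, and that the deviations in question earn at most $u^*$. The first lemma is needed only when $G$ has cycles.

**Lemma 1.** *Let $i$ follow any strategy. If a branch without $i$ wins an auction with bid $\beta$, then the next winning branch that contains $i$, if there is one, bids more than $\beta$.*

*Proof.* We show by induction that, as long as the winning branches omit $i$, each contains a valuation of at least $\beta$. Let $h$ win with such a branch, and suppose that she sells.

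If $v_h\ge\beta$, the winning bid is at least the asking price, which exceeds $\beta$. Otherwise some participant from $h$'s own branch bids at least $\beta$, and so does the winner. If the winner's branch contains $i$, she comes from outside $h$'s branch, so by the tie rule she bids more than $\beta$.

In both cases, a winning branch with $i$ bids more than $\beta$, and one without $i$ contains a valuation of at least $\beta$. ∎

Next comes the lower bound, which includes individual rationality under intended play.

**Theorem 2.** *On every network and for every draw of parents, the intended strategy gives $i$ utility at least $u^*\ge0$.*

*Proof.* If $i$ buys, the price is at most her bid, which is the valuation of herself or of someone in her branch. So she either values the item at least at that price or resells it without loss. Her utility is therefore nonnegative.

Now suppose that $u^*>0$. Then the route is open and some buyer $z$ has $v_z=\max\{v_i,\sigma\}>P$. Earlier holders on the route and members of rivals all have valuations at most $P$, so $z$ is none of them. Hence $z$ stays in the branch containing $i$ all along the route.

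That branch outbids every rival, and each $h_k$ sells to it at $P_{k+1}>v_{h_k}$. So $i$ buys at $P$. She keeps the item if $v_i\ge\sigma$ and otherwise resells it for $\sigma$, which gives her $u^*$. ∎

**Theorem 3.** *With the conventions of Section 4.1, buyer $i$ cannot gain*

*(a) by any strategy, if $G$ is tree-like;*

*(b) by any confined strategy, if $G$ is arbitrary.*

*In particular, the SRA is ex-post IC on every tree-like network.*

*Proof.* By Theorem 2, it suffices to show that the deviation earns at most $u^*$. We use three properties of the deviating run.

- **(A)** If the item has followed the route to $h_k$, where $k<m$, then $h_{k+1}$ is the only participant whose branch contains $i$. The maximum of $P_k$ and the other bids is $P_{k+1}$.
- **(B)** If another participant wins that auction, $i$ never gets the item.
- **(C)** If $i$ buys at $P$, her asking price is at most $\max\{P,\sigma\}$.

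If $i$ never gets the item, she earns $0$. Otherwise the item follows the route by (B), and each $h_k$ sells at $P_{k+1}$ by (A). So the route is open and $i$ pays $P$. By (C), she ends with the item or with at most $\max\{P,\sigma\}$ in money. She thus earns at most $u^*$.

On a tree the three properties are immediate: $i$ cannot affect rivals, the item cannot leave a subtree it has entered, and withholding invitations only removes bidders from her own auction. We now check them in the two stated settings.

*Confined strategies.* Give each buyer the parent she draws in the intended run. This is possible because withholding an invitation across a bridge deletes the buyers beyond it and changes nobody else's inviters. In the intended run, those buyers stay in $i$'s branch along the route and form one branch of her own auction. So the route and the rivals are unchanged, and her auction only loses bidders. This gives (A) and (C).

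If $h_{k+1}$ loses to a bid $\beta$, everyone on the reporting path from $i$ to $h_{k+1}$ is bidding at most $\beta$. These bids never rise, since branches shrink and $i$ does not raise hers. No other later participant has $i$ in her branch. Lemma 1 gives (B).

*Tree-like networks.* Let $A_j$ consist of $j$ and her descendants in $U$. Only $j$ has neighbors outside $A_j$, namely her predecessor and possibly some siblings. Hence every agent takes her turn before her successors. An agent other than $i$ calls all her successors, and after this call the branch of each successor $j$ consists of the invited members of $A_j$.

So whatever $i$ does, the route is the path to $i$ in $U$. The rivals in $h_k$'s auction are the sets $A_j$ for the siblings $j$ of $h_{k+1}$, and possibly some sets $A_j$ for siblings of $h_k$, which are already counted in $P_k$. Buyer $i$ affects none of these sets. This gives (A).

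If $h_{k+1}$ loses, a holder outside $A_{h_{k+1}}$ can call no other member of that set. So until $h_{k+1}$ wins, nobody in the set recomputes, and her losing bid stands. Lemma 1 gives (B).

In $i$'s own auction, her siblings bid at most $P$. The other branches are disjoint unions of sets $A_j$ for successors $j$ of $i$, and each such set is a separate branch in the intended run. Merging or deleting branches cannot raise the second-highest bid. This gives (C). ∎

### 5.2 Counterexamples

We now show that the restrictions in Theorem 3 cannot simply be dropped. Let $K$ be the following network.

```
c --- S --- g --- x
            |     |
            y --- z
```

**Proposition 4.** *The SRA is not ex-post IC on $K$. Hence [5, Theorem 5.3] is false.*

*Proof.* Let $v_c=1$, $v_g=2$, $v_x=v_y=0$ and $v_z=4$. Under intended play, $g$ buys at price $1$. The bids in her auction are $4$ and $0$, so her asking price is $1$ and she keeps the item. Buyer $z$ earns $0$.

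Now let $z$ invite nobody, declare $3$, and report to both of her inviters $x$ and $y$. Again $g$ buys at $1$. The bids in her auction are now $3$ and $3$, so she sells at $3>v_g$. The winner, $x$ or $y$, resells to $z$ at $3$, and $z$ earns $1$. ∎

This holds for every draw of parents and every tie rule. It also does not depend on timing: in [5], a buyer invites all neighbors other than her inviters, so both $x$ and $y$ invite $z$.

*Discussion.* The proof in [5] varies one action at a time, whereas $z$ changes her bid and her recipients together. That proof also fixes one random instance, although a deviation can change the instance.

For example, with our timing, take $v_c=1$, $v_g=2$, $v_x=4$, $v_y=0$ and $v_z=3$. If $z$ reports to $x$, then $g$ keeps the item. If $z$ reports to $y$, then $x$ buys at $3$ and earns $1$. So merely by not inviting $z$, buyer $x$ raises her expected utility from $1/2$ to $1$.

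The choice of a parent alone is enough to show that Theorem 3(a) is sharp.

**Theorem 5.** *Suppose that $S$ has at least two neighbors. With the conventions of Section 4.1, the SRA is ex-post IC on $G$ if and only if $G$ is tree-like.*

*Proof.* Theorem 3 gives one direction. Suppose that $G$ is not tree-like. Under intended play, turns are taken in order of distance from $S$, and every edge carries an invitation. Let $U$ be the breadth-first tree that joins each buyer to her first inviter.

Let $i$ be the earliest buyer with an inviter $y$ who is neither her predecessor $x$ nor a sibling. Then $x\ne S$, since the inviters of a neighbor of $S$ are $S$ and siblings. Also, $y$ is at the depth of $x$ or one deeper, and is not a successor of $x$. So neither of $x,y$ is an ancestor of the other.

The agents before $i$ span a tree-like network and report only among themselves. As in the proof of Theorem 3, the routes to $x$ and $y$ are therefore their paths in $U$.

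Choose a neighbor $c$ of $S$ that is not on the path to $x$. Set $v_i=3$, $v_x=2$, $v_c=1$, and all other valuations to $0$.

- Suppose that $i$ reports to $x$. Nobody before $x$ calls $i$, so the item travels to $x$ at price $1$. Her asking price is $1$, so she keeps it, and $i$ earns $0$.
- Suppose that $i$ reports to $y$. The item travels towards $y$, at price $1$ while the paths to $x$ and $y$ coincide. Where they separate, the branch containing $x$ sets the price to $2$. Later holders on the path have valuations at most $1$, so the item moves on until it reaches an inviter of $i$, who sells to $i$ at $2$. She earns $1$.

The intended action is the uniform mixture of $i$'s choices of parent. These choices do not all have the same expected utility, so the best one is strictly better than the mixture. ∎

One might hope to restore the theorem by changing how the SRA handles cycles. Call a protocol **local** if each agent runs a possibly randomized program that sees only her valuation, her links and the messages on them, and all payments are transfers between agents. In particular, identities are not verified. A deviating buyer may run any program.

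**Proposition 6.** *No local protocol that produces the SRA's allocation and payments on all trees has all three of the following properties on $K$:*

1. *it is ex-post IC;*
2. *intended play gives every buyer nonnegative expected utility;*
3. *intended play gives the seller expected revenue at least the second-highest valuation among her neighbors.*

*Proof.* Suppose that it does. Let $v_c=1$, $v_x=v_y=0$, $v_z=4$ and $v_g\in\{2,3\}$, and write $u_j$ for expected utility under intended play.

Buyer $g$ can ignore $x$ and $y$ and act as a leaf. This reproduces the intended run on the tree $c,S,g$, where she buys at $1$. Hence $u_g\ge v_g-1$.

For any $w>v_g$, buyer $z$ can act as two leaves of valuation $w$, one attached to $x$ and one to $y$. This reproduces the intended run on a tree in which one of those leaves gets the item for $w$ and the other pays nothing. Letting $w$ decrease to $v_g$ gives $u_z\ge4-v_g$.

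The revenue is at least $1$, and these three lower bounds sum to $4$. The other utilities are nonnegative. But all utilities and the revenue sum to the expected valuation of the final owner, which is at most $4$. So every bound is tight and $z$ gets the item with probability one.

Thus $g$ never keeps the item, and her expected income is $v_g-1$. With valuation $2$, she gains by acting as if it were $3$. This contradicts ex-post IC. ∎

## 6 Conclusion

The SRA is not ex-post IC on all networks, because a buyer on a cycle can influence the price at which an earlier holder decides whether to sell. With breadth-first invitations and our tie rule, a short posted-price argument proves ex-post IC on tree-like networks and rules out confined deviations everywhere. When the seller has at least two neighbors, tree-like networks are the only ones on which the full statement holds. A protocol with the guarantees of [5] on all networks must either depart from the SRA on trees or go beyond the local model, for instance by verifying identities.
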